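# A Short Proof of Pooled-Null Consistency for Progressive Tail Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Kim and Park (2026) showed that their tail reconstruction method TRAIL consistently estimates the pooled conditional null in a Gaussian factor model. We give a shorter, self-contained proof of this theorem and of the tracking and multiple-testing theorems that accompany it. The key observation is that each refit is a perturbed contraction in relative entropy on the whole density family. The perturbation is governed by the positions of the sampling boundaries, so no burn-in phase, local expansion or stopping argument is needed. The statistical error is controlled by a single bounded rational function. The proof also reduces the Monte Carlo term after $T$ stages from $Tn^{-1/2}$ to $(T/n)^{1/2}$, and it allows larger Hermite orders and more stages.

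## 1 Introduction

When many test statistics share a random factor, the histogram of the null statistics in one experiment can be far from the standard normal curve (Efron, 2007). Schwartzman (2010) described this effect by a Hermite expansion, and Azriel and Schwartzman (2015) described it by a Gaussian mixture that depends on the realized factor. Kim, Kim and Park (2026), hereafter KKP, estimate this mixture with TRAIL. Their method replaces the upper observations by simulated ones, and it freezes the simulated values block by block while refitting a Gaussian–Hermite density.

The central result of KKP is consistency for the pooled null (their Theorem 2). It rests on a tracking result (Theorem 1) and implies oracle behavior of the Benjamini–Hochberg (BH) procedure (Theorem 3). Their proof, which is the only one we know, analyzes the algorithm in two phases. A regret bound first brings the iterates near the target. A Taylor expansion in a specially constructed metric then gives local contraction, and a first-exit induction joins the phases. The target is studied through curvature bounds and a uniform law of large numbers for the log-likelihood.

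We replace these steps with three observations.

1. The optimality conditions for the refit and the target, together with $\log y\le y-1$, give a contraction that holds from the first stage.
2. Each frozen block has mass $O(1/T)$, so the locations of its points do not matter. Only one scalar error per stage has to be followed.
3. The optimality condition for the target, applied to one bounded rational function, controls the statistical error.

The first observation is a perturbed form of the argument of Csiszár and Tusnády (1984) for alternating minimization. Kunstner, Kumar and Schmidt (2021) and Léger and Aubin-Frankowski (2023) derive linear rates from related inequalities. The third adapts a device for likelihood estimation in convex models (Pfanzagl, 1988; van de Geer, 1993; Patilea, 2001).

Several ideas come from KKP: separating tracking error from statistical error, comparing the completed tail with one whose frozen part is correct, and coupling the two resulting error recursions. We also follow them in approximating by squared Hermite sums, in continuing a polynomial from a long interval, and in the Gaussian covariance and BH arguments. None of their results is assumed.

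Sections 2 and 3 describe the model and the algorithm, Section 4 states the theorems, and Section 5 discusses their scope. The supplementary note gives the conditions and all proofs.

## 2 Model Setup

### 2.1 Pooled conditional null distribution

The statistics $Z_1,\dots,Z_n$ form a triangular array, whose row index we usually suppress. The null and nonnull index sets $\mathcal H_0$ and $\mathcal H_1$ are deterministic and have sizes $n_0$ and $n_1$. For $i\in\mathcal H_0$,
$$
Z_i=\ell_i^{\mathsf T}U+\varepsilon_i,\qquad \sigma_i^2:=\operatorname{Var}(\varepsilon_i)=1-\|\ell_i\|^2\ge\sigma_*^2>0. \tag{1}
$$
The factor $U\sim N_d(0,I_d)$ is the same for all $n$, and the loadings are deterministic. The residual vector is $N(0,\Sigma_n)$ and independent of $U$. With $\phi$ the standard normal density, the pooled conditional null is
$$
\overline f_{0,n,U}(x)=\frac1{n_0}\sum_{i\in\mathcal H_0}\varphi_{\ell_i,U}(x),\qquad
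\varphi_{\ell,u}(x)=\frac1{\sqrt{1-\|\ell\|^2}}\,\phi\!\left(\frac{x-\ell^{\mathsf T}u}{\sqrt{1-\|\ell\|^2}}\right).
$$
Its CDF is $\overline F_{0,n,U}$. Let $H_{0,n}$ be the empirical distribution of the null loadings.

### 2.2 Gaussian–Hermite family

Let $\Pi_k$ be the real polynomials of degree at most $k$. For even $k\ge2$, fitting takes place in the convex family
$$
\mathcal F_k=\Big\{f:\ f/\phi\in\Pi_k,\quad f/\phi\ge e^{-k^2},\quad \int f=1,\quad \int x^2f\le1+\log k\Big\}.
$$
For a density $f$, write $F_f$ for its CDF, $S_f=1-F_f$, and $\mathcal T_af=f\mathbf 1_{(a,\infty)}/S_f(a)$. We identify densities with measures and write $\nu h=\int h\,d\nu$.

A *center* $(\mathsf P,b)$ is a probability $\mathsf P$ on $(-\infty,b]$ with $\int\log(2+|x|)\,d\mathsf P<\infty$. Its conditional likelihood target is
$$
p_{k,\mathsf P,b}\in\operatorname*{argmax}_{f\in\mathcal F_k}\ \{\mathsf P\log(f/\phi)-\log F_f(b)\}. \tag{2}
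$$
The empirical center $(\mathsf P_n,b_n)$ consists of the empirical law of the $N=\lfloor qn\rfloor$ smallest statistics, with ties broken by index, and $b_n=Z_{(N)}$. Its target is $p_{n,k}$.

## 3 Reconstruction Algorithm

Fix $\eta\in(0,1)$, a center, an initializer $g\in\mathcal F_k$, a number of stages $T\ge2$, and a pseudo-sample size $\tau$. The fraction still active after stage $t$ is
$$
\lambda_t=1-\frac1\tau\left\lfloor\frac{(1-\eta)\tau t}{T-1}\right\rfloor,\qquad 0\le t<T.
$$
Start from $f^{(0)}=g$, the boundary $a_0=b$, and the frozen measure $\mathsf B_0=0$. Stage $t=1,\dots,T$ has three steps, in which $h=f^{(t-1)}$.

1. Draw $m_t=\tau\lambda_{t-1}$ independent values from $\mathsf Q_t=\mathcal T_{a_{t-1}}h$. Let $\widehat{\mathsf Q}_t$ be their empirical law, and form the completed tail $\mathsf W_t=\mathsf B_{t-1}+\lambda_{t-1}\widehat{\mathsf Q}_t$.
2. With $\mathsf W=\mathsf W_t$, choose $f^{(t)}$ to maximize
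$$
\{F_h(b)\mathsf P+S_h(b)\mathsf W\}\log(f/\phi)\quad\text{over }f\in\mathcal F_k. \tag{3}
$$
3. If $t<T$, obtain $\mathsf B_t$ from $\mathsf B_{t-1}$ by adding mass $1/\tau$ at each of the $M_t=\tau(\lambda_{t-1}-\lambda_t)$ smallest draws. Let $a_t$ be the draw of rank $M_t+1$.

For the empirical center and $\tau=n-N$, denote the output $f^{(T)}$ by $\widehat f^{(T)}_{n;k}$.

The *population reconstruction*, which we label $\tau=\infty$, uses $\lambda_t=1-(1-\eta)t/(T-1)$ and $\widehat{\mathsf Q}_t=\mathsf Q_t$. Its boundary solves $\mathsf Q_t(a_t,\infty)=\lambda_t/\lambda_{t-1}$, and its frozen block is the restriction of $\lambda_{t-1}\mathsf Q_t$ to $(a_{t-1},a_t]$. Its output is $f^{(T)}_{k,\mathrm{pop}}$. These are the two recursions analyzed by KKP.

## 4 Theoretical Results

Conditions S1–S6 are listed in Section S2. They are those of KKP, with Condition S3 weakened. Conditional statements are asserted for almost every $U$.

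### 4.1 Behavior of progressive reconstruction

The first result compares the output with the target (2).

**Theorem 1 (Reconstruction tracking).** *Let the even order $k\ge2$ and $g\in\mathcal F_k$ be fixed. Every center with at least $k+1$ support points has a unique target, and*
$$
\|f^{(T)}_{k,\mathrm{pop}}-p_{k,\mathsf P,b}\|_1=O(T^{-1}).
$$
*If Conditions S1–S4 hold, the conditional probability that $p_{n,k}$ is unique tends to one. Moreover, for $T_n=\lfloor n^\upsilon\rfloor$ with $0<\upsilon<1$,*
$$
\|\widehat f^{(T_n)}_{n;k}-p_{n,k}\|_1=O_{\mathbb P(\cdot\mid U)}\big(T_n^{-1}+(T_n/n)^{1/2}\big).
$$

*Proof.* See Section S3. ∎

KKP take $\upsilon<1/2$ and obtain the larger second term $T_nn^{-1/2}$.

### 4.2 Pooled-null consistency

Letting the order grow gives the main theorem.

**Theorem 2 (Moving-target consistency).** *Assume Conditions S1–S4. Let $k_n\to\infty$ be even with $k_n^2=o(\log\log n)$, and let $T_n=\lfloor n^\upsilon\rfloor$ with $0<\upsilon<1$. Then $\widehat f_n=\widehat f^{(T_n)}_{n;k_n}$ and its CDF $\widehat F_n$ satisfy*
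$$
\|\widehat f_n-\overline f_{0,n,U}\|_1+\|\widehat F_n-\overline F_{0,n,U}\|_\infty\longrightarrow0
$$
*in conditional and in unconditional probability. If $H_{0,n}$ has a weak limit $H_0$, the pooled density and CDF may be replaced by $f_{0,U}=\int\varphi_{\ell,U}\,H_0(d\ell)$ and its CDF.*

*Proof.* See Section S4. ∎

This includes the regime $k_n^3=o(\log\log n)$, $\upsilon<1/2$ of KKP.

### 4.3 Pooled-oracle multiple testing

Apply the BH procedure (Benjamini and Hochberg, 1995) at level $\alpha\in(0,1)$ to the fitted $p$-values $1-\widehat F_n(Z_i)$ and to the oracle $p$-values $1-\overline F_{0,n,U}(Z_i)$. Call the rejection sets $\widehat{\mathcal R}_n$ and $\mathcal R_n^o$. For either set $\mathcal R$, put
$$
t_n=\frac{\alpha|\mathcal R|}n,\qquad \mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{TDP}=\frac{|\mathcal R\cap\mathcal H_1|}{n_1}.
$$
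Let $\overline G_n$ be the average conditional CDF of the nonnull oracle $p$-values. With $\sup\varnothing=0$, define
$$
\mathsf H_n(t)=\frac{n_0}nt+\frac{n_1}n\overline G_n(t),\qquad t_n^\star=\sup\{t\in(0,\alpha]:\mathsf H_n(t)\ge t/\alpha\}.
$$

**Theorem 3 (Recovery of the pooled oracle).** *Add Conditions S5–S6 to the assumptions of Theorem 2. For both procedures, the quantities*
$$
t_n-t_n^\star,\qquad \mathrm{FDP}-\alpha\pi_0,\qquad \mathrm{TDP}-\overline G_n(t_n^\star),\qquad |\widehat{\mathcal R}_n\triangle\mathcal R^o_n|/n
$$
*tend to zero in probability and in mean, conditionally on $U$ and unconditionally. Here $\pi_0=\lim n_0/n$. In particular, the false discovery rate tends to $\alpha\pi_0$, and the power is $\mathbb E\,\overline G_n(t_n^\star)+o(1)$.*

*Proof.* See Section S5. ∎

## 5 Discussion

Convexity of $\mathcal F_k$ drives both halves of the argument. It gives one inequality for the target and one for each refit. These remain valid when the positivity or moment constraint is active, so neither criterion is ever differentiated twice.

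As in KKP, the tracking constant is doubly exponential in a power of $k$, which forces the order to grow slowly. The theorems also share the scope of theirs: they concern a prescribed order, no shift, and one batch per stage, and they do not cover selection by the BIC-type criterion.

## References

Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *J. Amer. Statist. Assoc.* 110, 1217–1228.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* 57, 289–300.

Bojanov, B. (1993). Elementary proof of the Remez inequality. *Amer. Math. Monthly* 100, 483–485.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 205–237.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102, 93–103.

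Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

Kim, K., Kim, J. and Park, J. (2026). Empirical null estimation via adaptive shifting and tail reconstruction for large-scale multiple testing. arXiv:2611.30122.

Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*. arXiv:2011.01170.

Léger, F. and Aubin-Frankowski, P.-C. (2023). Gradient descent with a general cost. arXiv:2305.04917.

Patilea, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* 29, 94–123.

Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* 19, 137–158.

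Remez, E. J. (1936). Sur une propriété extrémale des polynômes de Tchebychef. *Comm. Inst. Sci. Kharkow* 13, 93–95.

Schwartzman, A. (2010). Comment on "Correlated $z$-values and the accuracy of large-scale statistical estimates." *J. Amer. Statist. Assoc.* 105, 1059–1063.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. Roy. Statist. Soc. B* 66, 187–205.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* 21, 14–44.

---

# Supplementary Note

## S1 Proof notation

**Regular centers.** For $A\ge1$, call a center *$A$-regular at order $k$* if $|b|\le A$ and $[-A,A]$ contains $k+1$ closed intervals whose $\mathsf P$-masses and mutual distances are all at least $1/(Ak)$.

For such a center, $X\lesssim Y$ means $X\le e^{Ck^2}Y$, where $C$ depends only on $A$ and $\eta$. The letter $K\ge1$ denotes a factor of the form $e^{Ck^2}$.

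**Distance to the target.** Write $p$ for a maximizer of (2). If $X$ has density $f$, let $f^\flat$ be the law of $\max(X,b)$. Thus $f^\flat$ has an atom of mass $F_f(b)$ at $b$ and density $f$ above $b$. With $\mathrm{KL}$ denoting relative entropy, define
$$
\mathcal E(f)=\mathrm{KL}(p^\flat\Vert f^\flat)^{1/2},\qquad \theta_f=\frac{F_f(b)}{F_p(b)},\qquad v_f=\frac f{\theta_fp}.
$$

**The pooled null.** When $U=u$ is fixed, write $f_0=\overline f_{0,n,u}$ and $F_0$ for its CDF. By (1), for every $n$,
$$
\int x^2f_0\le1+\|u\|^2,\qquad f_0(x)\ge\phi\big((|x|+\|u\|)/\sigma_*\big). \tag{S.1}
$$

**Quoted results.** Apart from textbook facts, we use two classical inequalities.

- *Gebelein (1941).* If $(G,G')$ is bivariate normal with correlation $\varrho$, then square-integrable variables $X=h(G)$ and $X'=h'(G')$ satisfy $|\operatorname{Cov}(X,X')|\le|\varrho|(\operatorname{Var}X\operatorname{Var}X')^{1/2}$.
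- *Remez (1936); see Bojanov (1993).* Let $I$ be a compact interval and $0<s<1$. If $D\in\Pi_k$ and $|D|\le1$ on $I$ outside a set of measure at most $s|I|$, then, with $\mathrm T_k$ the Chebyshev polynomial,
$$
\sup_I|D|\le \mathrm T_k\Big(\frac{1+s}{1-s}\Big)\le\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^k .
$$

The lemmas are stated in Section S6 and proved in Section S7, without use of the theorems.

## S2 Conditions

**Condition S1 (Null model).** Model (1) holds, $n_0/n\to\pi_0\in(0,1)$, and $0<q<\pi_0$.

**Condition S2 (Residual dependence).** $\|\Sigma_n\|_F/n_0=O(n^{-\rho})$ for some $\rho>0$.

**Condition S3 (Center contamination).** The statistics are finite. For some $\zeta>0$, the number $J_n$ of nonnulls in the empirical center satisfies $J_n/n=O_{\mathbb P(\cdot\mid U)}(n^{-\zeta})$.

KKP assume this bound with each such nonnull weighted by $1+\log(1+|Z_i|)$, which is a stronger requirement.

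**Condition S4 (Operations).** The parameter $\eta$ is fixed, and the initializer belongs to $\mathcal F_k$ at the orders used. Refits are measurably chosen global maximizers. Each draw uses fresh randomness, independent of $U$, the data and the earlier draws.

**Condition S5 (Signals).** For $i\in\mathcal H_1$, we have $Z_i=\mu_i+\ell_i^{\mathsf T}U+\sigma_i\Lambda^{-1}(\Phi(G_i))$, where $\Lambda$ is a fixed continuous CDF and $\Phi$ is the standard normal CDF. The parameters are deterministic, with $\mu_i\ge0$, uniformly bounded loadings, and scales uniformly bounded above and away from zero. The vector $(G_i)$ is Gaussian with standard margins and independent of $U$. Its correlation matrix $\Omega_n$ satisfies $\lambda_{\max}(\Omega_n)/n_1\to0$.

**Condition S6 (Separated crossing).** For almost every $U$ there is $\underline t>0$ such that $t_n^\star\ge\underline t$ for large $n$. For each $0<\epsilon<\underline t/2$,
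$$
\liminf_n\sup_{t\in[t_n^\star-\epsilon,\,t_n^\star]}\{\mathsf H_n(t)-t/\alpha\}>0,\qquad
\limsup_n\sup_{t\in[t_n^\star+\epsilon,\,\alpha]}\{\mathsf H_n(t)-t/\alpha\}<0.
$$
Here a supremum over an empty interval is $-\infty$.

## S3 Proof of Theorem 1

We show that for every $A$-regular center, every $g\in\mathcal F_k$, and $2\le T\le\tau\le\infty$,
$$
\mathbb E\|f^{(T)}-p\|_1\le\exp(e^{Ck^2})\,\epsilon,\qquad \epsilon=T^{-1}+(T/\tau)^{1/2}, \tag{S.2}
$$
where $C=C(A,\eta)$ and the expectation is over the simulated draws.

This bound implies the theorem. A center with $k+1$ support points is $A$-regular for some $A$, as one sees by taking small intervals around those points. The empirical center is $A$-regular with conditional probability tending to one, by Lemma S5. In both cases Lemma S2 gives uniqueness. The population rate is (S.2) with $\tau=\infty$. For the empirical rate, condition on the data and use Markov's inequality and $\tau\ge(1-q)n$.

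**Two recursions.** The schedule satisfies $\lambda_t\ge\eta$ and $\lambda_{t-1}-\lambda_t\le3/T$. Put
$$
\mathcal E_t=\mathcal E(f^{(t)}),\qquad z_t=\frac{S_p(a_t)}{S_p(b)},\qquad d_t=\min\Big\{\frac\eta2,\ \max_{s\le t}|z_s-\lambda_s|\Big\}.
$$
Thus $d_t$ measures how far the boundaries are from the corresponding quantiles of $\mathcal T_bp$, and $d_0=0$. Let $\mathbb E_t$ denote expectation given everything before stage $t$. We claim that
$$
\mathbb E_t\,\mathcal E_t\le(1-1/K)\,\mathcal E_{t-1}+K(d_{t-1}+\epsilon)\qquad(1\le t\le T), \tag{S.3}
$$
$$
\mathbb E_t\,d_t\le d_{t-1}+(K/T)(\mathcal E_{t-1}+\epsilon)\qquad(1\le t<T). \tag{S.4}
$$

If $d_{t-1}=\eta/2$, both are trivial, because $\mathcal E_t\lesssim1$ by (S.11) and $d_t\le\eta/2$. So assume $d_{t-1}<\eta/2$, and write $h=f^{(t-1)}$, $a=a_{t-1}$ and $\mathsf Q=\mathcal T_ah$. Then $z_{t-1}\ge\eta/2$, and Cauchy–Schwarz and (S.9) give
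$$
1\lesssim S_p(a)^2\le S_h(a)\int p^2/h\lesssim S_h(a).
$$
It follows that $\int e^{6|x|}d\mathsf Q\lesssim1$. Hence $\mathsf Q(x,\infty)\lesssim e^{-6x}$, and
$$
\int_b^\infty e^{2|x|}\,\mathsf Q(x,\infty)^{1/2}\,dx\lesssim1. \tag{S.5}
$$

**The refit.** Let $\mathsf W^*=(\mathcal T_bp)\mathbf 1_{(b,a]}+z_{t-1}\mathsf Q$, as in Lemma S3. We compare the survival functions of $\mathsf W_t$ and $\mathsf W^*$.

If $a_{s-1}\le x<a_s$ with $s<t$, then $\mathsf W_t(x,\infty)\in[\lambda_s,\lambda_{s-1}]$ and $\mathsf W^*(x,\infty)\in[z_s,z_{s-1}]$. The two differ by at most $d_{t-1}+3/T$, and $\mathsf Q(x,\infty)=1$.

If $x\ge a$, they equal $\lambda_{t-1}\widehat{\mathsf Q}_t(x,\infty)$ and $z_{t-1}\mathsf Q(x,\infty)$. The variable $\widehat{\mathsf Q}_t(x,\infty)$ has conditional mean $\mathsf Q(x,\infty)$ and conditional variance at most $\mathsf Q(x,\infty)/(\eta\tau)$.

In both cases,
$$
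\mathbb E_t\,|\mathsf W_t(x,\infty)-\mathsf W^*(x,\infty)|\lesssim(d_{t-1}+\epsilon)\,\mathsf Q(x,\infty)^{1/2}.
$$
Lemma S3 and (S.5) now give (S.3).

**The boundary.** For $t<T$, set
$$
V=\mathsf Q(a,a_t],\qquad V'=(\mathcal T_ap)(a,a_t],\qquad \omega=1-\lambda_t/\lambda_{t-1}\le3/(\eta T).
$$
Since $z_t=z_{t-1}(1-V')$ and $\lambda_t=\lambda_{t-1}(1-\omega)$,
$$
d_t\le d_{t-1}+|V-\omega|+|V'-V|.
$$

In the population recursion, $V=\omega$. Otherwise $\omega=M_t/m_t$, and $V$ is the order statistic of rank $M_t+1$ among $m_t$ independent uniforms. Its mean $(M_t+1)/(m_t+1)$ is within $1/m_t$ of $\omega$, and its variance is at most $(M_t+1)/m_t^2$. As $M_t+1\le4\tau/T$ and $m_t\ge\eta\tau$,
$$
\mathbb E_t|V-\omega|\lesssim(T\tau)^{-1/2}\le\epsilon/T,\qquad \mathbb E_tV\lesssim1/T.
$$

For $x>a$, the bound $S_p(a)\gtrsim1$ and (S.10)–(S.11) give
$$
\left|\frac{\mathcal T_ap}{\mathcal T_ah}(x)-1\right|
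\le\frac{|p(x)/h(x)-1|+|S_h(a)-S_p(a)|}{S_p(a)}\lesssim e^{2x}\,\mathcal E_{t-1}.
$$
Here we used $e^{2|x|}\le e^{4A}e^{2x}$ for $x\ge b$. The function $e^{2x}$ is increasing, so its $\mathsf Q$-average over $(a,a_t]$ is at most its average over $(a,\infty)$. Therefore
$$
|V'-V|\lesssim\mathcal E_{t-1}\int_{(a,a_t]}e^{2x}d\mathsf Q\le\mathcal E_{t-1}V\int e^{2x}d\mathsf Q\lesssim\mathcal E_{t-1}V.
$$
Taking expectations proves (S.4).

**Solving the recursions.** Fix one $K$ for which (S.3) and (S.4) both hold. Put $x_t=\mathbb E\,\mathcal E_t$, $y_t=\mathbb E\,d_t+\epsilon$ and $L_t=y_t+K^2x_t/T$. Adding $K^2/T$ times (S.3) to (S.4) gives
$$
L_t\le L_{t-1}+\frac{K+K^3}T\,y_{t-1}\le\Big(1+\frac{2K^3}T\Big)L_{t-1}.
$$
Since $L_0\lesssim\epsilon$, we get $y_t\lesssim e^{2K^3}\epsilon$ for all $t<T$. Iterating (S.3) yields
$$
x_T\le e^{-T/K}x_0+K^2\max_{t<T}y_t\lesssim e^{2K^3}\epsilon,
$$
because $e^{-T/K}\le K/T$. By (S.11), this proves (S.2). ∎

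## S4 Proof of Theorem 2

Fix $U=u$, write $k=k_n$, $b=b_n$ and $p=p_{n,k}$, and work on the event of Lemma S5. The growth condition gives $\exp(e^{Ck^2})=n^{o(1)}$, while $\epsilon$ in (S.2) decays as a power of $n$. Hence $\|\widehat f_n-p\|_1\to0$ in conditional probability.

Take $f\in\mathcal F_k$ with $\|f-f_0\|_1\le e^{-ck}$ from Lemma S6. We show that $\|f-p\|_1\to0$, uniformly on the event.

**Error on the center.** By (S.12) and $k=o(\log n)$, for large $n$,
$$
\sup_{x\le b}|F_f(x)-r_n\mathsf P_n(-\infty,x]|\le2e^{-ck}. \tag{S.6}
$$
Let $\theta=\theta_f$ and
$$
\chi=\frac{f-\theta p}{f+\theta p}=\frac{v_f-1}{v_f+1}\le\frac{v_f-1}2 .
$$
Lemma S2 gives $\mathsf P_n\chi\le0$.

The function $\chi$ is a ratio of polynomials in $\Pi_k$, so the line splits into at most $2k$ intervals on which it is monotone. As $|\chi|\le1$, its total variation is at most $4k$. Integration by parts and (S.6) give
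$$
\int_{-\infty}^b\chi f\le\int_{-\infty}^b\chi f-r_n\mathsf P_n\chi\le2(4k+1)e^{-ck}.
$$
On the other hand, $f$ and $\theta p$ have the same mass on $(-\infty,b]$, and this mass is at most one. Writing $2f=(f-\theta p)+(f+\theta p)$ and using Cauchy–Schwarz,
$$
\int_{-\infty}^b\chi f=\frac12\int_{-\infty}^b\frac{(f-\theta p)^2}{f+\theta p}\ge\frac14\Big(\int_{-\infty}^b|f-\theta p|\Big)^2.
$$
Thus, for large $n$, the polynomial $D=(f-\theta p)/\phi\in\Pi_k$ satisfies
$$
\int_{-\infty}^b|D|\phi\le e^{-ck/3}. \tag{S.7}
$$

**Continuation to the tail.** Let $I=[-k^{1/3},\log k]$. For large $k$ we have $\phi\ge\phi(k^{1/3})$ on $I$. By (S.7), the set $\{x\le b:|D(x)|\phi(x)>e^{-ck/3}\}$ has measure at most one. Hence $|D|\le e^{-ck/3}/\phi(k^{1/3})$ on $I$ outside a set of measure at most $1+A+\log k=o(|I|)$. The Remez inequality gives
$$
\int_I|f-\theta p|\le\sup_I|D|\le e^{-ck/3+o(k)}\longrightarrow0.
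$$
By the moment constraint, $f$ and $p$ each have mass at most $(1+\log k)/(\log k)^2=o(1)$ outside $I$. It follows first that $\theta\to1$ and then that $\|f-p\|_1\to0$.

**The remaining assertions.** We have shown that $\|\widehat f_n-f_0\|_1\to0$ in conditional probability. The uniform distance between CDFs is at most the $L^1$ distance between their densities.

Suppose $H_{0,n}$ converges weakly to $H_0$. For each $x$, the map $\ell\mapsto\varphi_{\ell,u}(x)$ is continuous on the compact ball $\|\ell\|^2\le1-\sigma_*^2$, which carries all these measures. So $\overline f_{0,n,u}\to f_{0,u}$ pointwise, and in $L^1$ by Scheffé's lemma.

The unconditional statements follow by bounded convergence of the conditional error probabilities. ∎

## S5 Proof of Theorem 3

This is the usual empirical-CDF argument for BH (Storey, Taylor and Siegmund, 2004), as applied by KKP. Fix $U=u$; limits are in conditional probability. Let $F_1$ be the average conditional CDF of the nonnull statistics, so that $\overline G_n(t)=1-F_1(F_0^{-1}(1-t))$.

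Lemma S4 applies to the nulls by Condition S2 and (1). It applies to the nonnulls because $\|\Omega_n\|_F^2\le n_1\lambda_{\max}(\Omega_n)=o(n_1^2)$. The empirical CDFs $\mathbb G_0$ and $\mathbb G_1$ of the null and nonnull oracle $p$-values therefore satisfy $\mathbb G_0(t)-t\to0$ and $\mathbb G_1(t)-\overline G_n(t)\to0$, uniformly on $(0,1)$.

By (S.1), $F_0^{-1}$ is bounded and Lipschitz on compact subsets of $(0,1)$, uniformly in $n$. Also, $\Lambda$ is uniformly continuous and the signal scales are bounded below. Hence the functions $\overline G_n$ are equicontinuous on such subsets. Fitted and oracle $p$-values differ by at most $\|\widehat F_n-F_0\|_\infty\to0$. So both limits also hold for the fitted $p$-values, uniformly on $[\underline t/2,\alpha]$.

For either procedure, $t_n$ is the largest $t\in[0,\alpha]$ with $n_0\mathbb G_0(t)+n_1\mathbb G_1(t)\ge nt/\alpha$, and exactly the $p$-values at most $t_n$ are rejected. By Condition S6, with probability tending to one, this inequality holds somewhere in $[t_n^\star-\epsilon,t_n^\star]$ and nowhere in $[t_n^\star+\epsilon,\alpha]$. Thus $t_n-t_n^\star\to0$. Since $t_n^\star\ge\underline t$,
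$$
\mathrm{FDP}=\alpha\,\frac{n_0}n\,\frac{\mathbb G_0(t_n)}{t_n}\to\alpha\pi_0,\qquad
\mathrm{TDP}-\overline G_n(t_n^\star)=\mathbb G_1(t_n)-\overline G_n(t_n^\star)\to0.
$$

Both procedures reject the statistics above some cutoff, so their rejection sets are nested. Consequently $|\widehat{\mathcal R}_n\triangle\mathcal R_n^o|/n$ is $1/\alpha$ times the distance between the two thresholds, and it tends to zero. All four quantities are bounded, which gives convergence in mean and the unconditional statements. ∎

## S6 Technical lemmas

In Lemmas S1–S3 the center is $A$-regular at order $k$.

**Lemma S1 (Polynomial bounds).** *For $D\in\Pi_k$ and $x\in\mathbb R$,*
$$
|D(x)|+|D'(x)|\lesssim e^{|x|}\min\Big\{\int_b^\infty|D|\phi,\ \int_{[-A,A]}|D|\,d\mathsf P\Big\}. \tag{S.8}
$$
*The maximum in (2) and the maxima in the algorithm are attained. For every $f\in\mathcal F_k$,*
$$
1\lesssim f(x)/\phi(x)\lesssim e^{|x|},\qquad F_f(b)\gtrsim1,\qquad S_f(b)\gtrsim1, \tag{S.9}
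$$
$$
|(p/f)(x)-1|+|(p/f)'(x)|\lesssim e^{2|x|}\|f-p\|_1, \tag{S.10}
$$
$$
\|f-p\|_1\lesssim\mathcal E(f)\lesssim\|f-p\|_1. \tag{S.11}
$$

**Lemma S2 (Optimality of the target).** *For every $f\in\mathcal F_k$, we have $\mathsf Pv_f\le1$ and $\mathsf P(1/v_f)-1\gtrsim\|f-p\|_1^2$. The target $p$ is unique.*

**Lemma S3 (Global contraction of a refit).** *Let $h\in\mathcal F_k$ and $a\ge b$. Let $\mathsf W$ be a probability on $(b,\infty)$ with $\int e^{2x}d\mathsf W<\infty$. Define*
$$
\mathsf W^*=(\mathcal T_bp)\mathbf 1_{(b,a]}+\frac{S_p(a)}{S_p(b)}\,\mathcal T_ah,\qquad
\Delta=\int_b^\infty e^{2|x|}\,|\mathsf W(x,\infty)-\mathsf W^*(x,\infty)|\,dx.
$$
*Then every maximizer $f$ of (3) satisfies $\mathcal E(f)\le(1-1/K)\,\mathcal E(h)+K\Delta$.*

**Lemma S4 (Empirical CDFs).** *Let $(G_1,\dots,G_m)$ be Gaussian with correlation matrix $\Omega$, and let $X_i$ be a measurable function of $G_i$. Suppose that the average $F$ of the CDFs of the $X_i$ is continuous. Then their empirical CDF $\mathbb F$ satisfies $\mathbb E\|\mathbb F-F\|_\infty^3\le\|\Omega\|_F/m$.*

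**Lemma S5 (The empirical center).** *Assume Conditions S1–S3. Let $0<\kappa<\min(\rho/3,\zeta)$ and $r_n=N/n_0$. For almost every $u$ there is a constant $A$ such that the following holds with conditional probability tending to one: the empirical center is $A$-regular at all orders $k\le\log n$, and*
$$
\sup_{x\le b_n}|r_n\mathsf P_n(-\infty,x]-F_0(x)|\le n^{-\kappa}. \tag{S.12}
$$

**Lemma S6 (Positive approximation).** *There are $c>0$ and $k_0$, depending only on $u$ and $\sigma_*$, such that for every $n$ and every even $k\ge k_0$, some $f\in\mathcal F_k$ satisfies $\|f-f_0\|_1\le e^{-ck}$.*

## S7 Proof of Lemmas S1–S6

### Proof of Lemma S1

In each of the $k+1$ intervals given by regularity, choose a point $x_j$ minimizing $|D|$. Then $|D(x_j)|\le Ak\int_{[-A,A]}|D|\,d\mathsf P$. The Lagrange polynomials $\prod_{i\ne j}(x-x_i)/(x_j-x_i)$ have coefficients bounded by $\{(1+A)Ak\}^k$. So every coefficient of $D$ has absolute value $\lesssim\int_{[-A,A]}|D|\,d\mathsf P$.

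The same argument works for the measure $\phi\mathbf 1_{(b,\infty)}$, using alternate intervals of the partition of $[b,b+1]$ into $2k+1$ equal parts. Since $|x|^j\le j!\,e^{|x|}$, we obtain (S.8).

Applying (S.8) to $f/\phi$ and using $f/\phi\ge e^{-k^2}$ gives (S.9). The coefficient set of $\mathcal F_k$ is thus bounded, and it is closed. On it, $|\log(f/\phi)|$ is at most a fixed multiple of $\log(2+|x|)$. The criteria are therefore continuous by dominated convergence and attain their maxima.

For (S.10), write $p/f-1=D/R$ with $D=(p-f)/\phi$ and $R=f/\phi\gtrsim1$, and apply (S.8) to $D$ and $R$.

Finally, (S.8) and Pinsker's inequality give $\|f-p\|_1\lesssim\int_b^\infty|f-p|\le\sqrt2\,\mathcal E(f)$. In the other direction, data processing, $\log y\le y-1$ and (S.9)–(S.10) give
$$
\mathcal E(f)^2\le\mathrm{KL}(p\Vert f)\le\int(p/f-1)^2f\lesssim\|f-p\|_1^2.\qquad∎
$$

### Proof of Lemma S2

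Comparing $p$ with $(1-s)p+sf$ in (2) gives
$$
\mathsf P\log\{1+s(f/p-1)\}\le\log\{1+s(\theta_f-1)\}.
$$
Divide by $s$ and let $s\downarrow0$. For $s\le1/2$ the resulting integrand is at least $-2$, so Fatou's lemma gives $\mathsf P(f/p)\le\theta_f$. This says $\mathsf Pv_f\le1$.

Put $D=(f-\theta_fp)/\phi$. By (S.9), $(v_f-1)^2/v_f=D^2\phi^2/(\theta_ffp)\gtrsim D^2$ on $[-A,A]$. The identity $1/v=2-v+(v-1)^2/v$, Cauchy–Schwarz and (S.8) give
$$
\mathsf P(1/v_f)-1\ge\mathsf P\frac{(v_f-1)^2}{v_f}\gtrsim\Big(\int_{[-A,A]}|D|\,d\mathsf P\Big)^2\gtrsim\|f-\theta_fp\|_1^2.
$$
Both densities integrate to one, so $|1-\theta_f|\le\|f-\theta_fp\|_1$. Hence $\|f-p\|_1\le2\|f-\theta_fp\|_1$, which proves the second inequality.

If $f$ also maximizes (2), the first inequality with $f$ and $p$ exchanged gives $\mathsf P(1/v_f)\le1$. Thus $f=p$. ∎

### Proof of Lemma S3

Compare $f$ with $(1-s)f+sp$ in (3) and apply Fatou's lemma as above. This gives
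$$
F_h(b)\,\mathsf P(p/f)+S_h(b)\,\mathsf W(p/f)\le1. \tag{S.13}
$$
By Lemma S2, (S.9) and (S.11), there is $\gamma=e^{-Ck^2}\le1$ such that
$$
F_h(b)\,\mathsf P(p/f)\ge F_h(b)F_p(b)/F_f(b)+\gamma\,\mathcal E(f)^2.
$$
Since $\mathsf W$ and $\mathsf W^*$ are both probabilities on $(b,\infty)$, integration by parts and (S.10)–(S.11) give
$$
\mathsf W(p/f)\ge\mathsf W^*(p/f)-K\Delta\,\mathcal E(f).
$$
Let $\mu=F_h(b)\delta_b+S_h(b)\mathsf W^*$, where $\delta_b$ is the unit mass at $b$. Substituting both bounds in (S.13) yields
$$
\int\Big(\frac{d\mu}{df^\flat}-1\Big)dp^\flat+\gamma\,\mathcal E(f)^2\le K\Delta\,\mathcal E(f). \tag{S.14}
$$

By $y-1\ge\log y$, the integral in (S.14) is at least
$$
\int\log\frac{d\mu}{df^\flat}\,dp^\flat
=\mathcal E(f)^2-\mathcal E(h)^2+S_p(b)\int\log\frac{d\mathsf W^*}{d(\mathcal T_bh)}\,d(\mathcal T_bp).
$$
In the last integral we may replace $\mathcal T_bp$ by $\mathsf W^*$. Indeed, the two measures agree on $(b,a]$, and they give the same mass to $(a,\infty)$, where the integrand is constant. That integral is therefore $\mathrm{KL}(\mathsf W^*\Vert\mathcal T_bh)\ge0$, and
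$$
(1+\gamma)\,\mathcal E(f)^2\le\mathcal E(h)^2+K\Delta\,\mathcal E(f).
$$
For nonnegative numbers, $x^2\le y^2+cx$ implies $x\le y+c$. Also $(1+\gamma)^{-1/2}\le1-\gamma/4$. The lemma follows after enlarging $K$. ∎

### Proof of Lemma S4

Gebelein's inequality and Cauchy–Schwarz give
$$
\mathbb E\{\mathbb F(x)-F(x)\}^2\le\frac1{4m^2}\sum_{i,j}|\Omega_{ij}|\le\frac{\|\Omega\|_F}{4m}.
$$
It remains to use the classical comparison $\|\mathbb F-F\|_\infty^3\le3\int(\mathbb F-F)^2dF$, which we verify.

Suppose $\mathbb F(x)-F(x)=s>0$. Then $F(x)+s\le1$, and $\mathbb F(y)-F(y)\ge s-\{F(y)-F(x)\}$ for $y\ge x$. As $F$ is continuous, the integral is at least $\int_0^s(s-w)^2dw=s^3/3$. A negative difference is treated in the same way, using $y\le x$. ∎

### Proof of Lemma S5

Let $\mathbb F_0$ be the empirical CDF of the null statistics, and put $\epsilon_n=\|\mathbb F_0-F_0\|_\infty+J_n/n_0$. The residual correlation matrix has Frobenius norm at most $\|\Sigma_n\|_F/\sigma_*^2$. By Lemma S4 and Conditions S2–S3, $\epsilon_n\le n^{-\kappa}$ with conditional probability tending to one. We work on this event.

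Counting the observations in the center gives
$$
N\mathsf P_n(-\infty,x]\le n_0\mathbb F_0(x)+J_n\quad(x\le b_n),\qquad
N\mathsf P_n(-\infty,x]\ge n_0\mathbb F_0(x)\quad(x<b_n).
$$
These imply (S.12). The lower bound at $x=b_n$ follows by letting $x\uparrow b_n$, since $F_0$ is continuous.

In particular, $|F_0(b_n)-r_n|\le n^{-\kappa}$, where $r_n\to q/\pi_0\in(0,1)$. By (S.1) and Chebyshev's inequality, $|b_n|\le A_0$ for a constant $A_0$ and all large $n$. Also by (S.1), $f_0\ge c_0>0$ on $[-A_0-1,-A_0]$, uniformly in $n$.

Split this interval into $2k+1$ equal parts. By (S.12) and $r_n\le1$, each part has $\mathsf P_n$-mass at least
$$
\frac{c_0}{2k+1}-2n^{-\kappa}\ge\frac{c_0}{3k}
$$
for large $n$ and $2\le k\le\log n$. The $k+1$ alternate parts show that the center is $A$-regular with $A=\max\{A_0+1,\,3,\,3/c_0\}$. ∎

### Proof of Lemma S6

As $\mathcal F_k$ is convex, it suffices to approximate each component $\varphi=\varphi_{\ell,u}$ with uniform constants. Put $\sigma^2=1-\|\ell\|^2$. Completing the square and using $|\ell^{\mathsf T}u|\le\|\ell\|\|u\|$, we can write
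$$
w(x):=\sqrt{\varphi(x)/\phi(x)}=\beta e^{-\xi^2(x-x_0)^2/2},\qquad
\beta^2\le\frac{e^{\|u\|^2/2}}{\sigma_*},\qquad \xi^2=\frac{1-\sigma^2}{2\sigma^2}\le\frac1{2\sigma_*^2}.
$$
For $\ell=0$ this holds with $\beta=1$ and $\xi=0$. Thus $w(x)=\beta\,\mathbb Ee^{i\xi G(x-x_0)}$ with $G\sim N(0,1)$.

Expand $w=\sum_jc_j\psi_j$ in the orthonormal Hermite basis of $L^2(\phi)$, so that $\sum_jc_j^2=1$. The formula $\int e^{iyx}\psi_j(x)\phi(x)\,dx=(iy)^je^{-y^2/2}/\sqrt{j!}$ and Jensen's inequality give
$$
c_j^2\le\beta^2\,\mathbb E\big[(\xi G)^{2j}e^{-\xi^2G^2}\big]/j!.
$$
With $\varrho=1+\sigma_*^2/2$, summation yields
$$
\sum_j\varrho^jc_j^2\le\beta^2\,\mathbb Ee^{(\varrho-1)\xi^2G^2}\le\beta^2\,\mathbb Ee^{G^2/4}=\sqrt2\,\beta^2. \tag{S.15}
$$

Let $D=\sum_{j\le k/2}c_j\psi_j$ and $s=\sum_{j>k/2}c_j^2\le\sqrt2\,\beta^2\varrho^{-k/2}$. Define
$$
f=(1-e^{-k^2})(D^2+s)\phi+e^{-k^2}\phi.
$$
This is a probability density with $f/\phi\in\Pi_k$ and $f/\phi\ge e^{-k^2}$. Cauchy–Schwarz gives $\int|D^2-w^2|\phi\le2\sqrt s$. Hence, for some $c>0$ and all large $k$,
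$$
\|f-\varphi\|_1\le2\sqrt s+s+2e^{-k^2}\le e^{-ck}.
$$

It remains to check the moment constraint. The recurrence $x\psi_j=\sqrt{j+1}\,\psi_{j+1}+\sqrt j\,\psi_{j-1}$ gives $\int x^2D^2\phi\le4\sum_j(j+1)c_j^2$. By (S.15), this is bounded uniformly in $k$ and $\ell$. So $\int x^2f\le1+\log k$ for large $k$, and $f\in\mathcal F_k$. ∎
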